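# Memory Determines How Much Variational Inference Overestimates Predictive Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Odgers et al. (2026) showed that Mean Field Variational Inference (MFVI) can overestimate in-distribution predictive variance, and pointed to richer variational families as a possible remedy. We determine what the best family with a given amount of memory achieves, optimising over all families, Gaussian or not. Consider overparameterised regression with $P$ i.i.d. random features. With $b$ nats of memory per weight, the least attainable predictive variance converges to Shannon's distortion–rate function $D(b)$ of one feature, while the exact posterior's variance tends to zero. For full-rank, rotation-invariant designs the relevant scale is $P^2$. There we bound the optimal error through a free entropy of the posterior spectrum, and show that the bound is exact for i.i.d. Gaussian designs above a threshold rate. The first lower bound extends to classification and to the first layer of any network. In well-specified regression, it forces a Cold Posterior Effect whenever $D(b)>0$.

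## 1 Introduction

Variational Inference (VI) uses restricted families largely because a full posterior covariance is too large to store. Odgers et al. (2026) identified a cost of the diagonal restriction. In Bayesian linear regression, MFVI underestimates variance at isotropic test points and overestimates it on the training inputs. In their rank-one example, its predictive variance returns to that of the prior. They suggest that this may explain the success of families beyond mean field.

Such families include low-rank and Kronecker-factored Gaussians, mixtures and flows. We treat them together by asking how close to the exact posterior the best family with $B$ nats of memory can come. This turns the design of a variational family into a lossy compression problem, which we solve in two regimes.

**Illustrative example.** Let the inputs be spread evenly over an unknown random $r$-dimensional subspace of $\mathbb R^P$, with prior predictive variance one. Let the sample size $N$ grow with $N/P\to0$. The exact predictive variance tends to zero. For the best family that contains the prior and stores $b$ nats per weight, it tends to
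$$e^{-2b/r}.$$
If $r=10^4$, ten 32-bit numbers per weight leave more than 95% of the prior variance in place, however they are used. Reaching 1% takes about $3.3r$ bits per weight.

**A Cold Posterior Effect without mean field.** The remaining variance takes the form of independent Gaussian noise, even when the family is not Gaussian. It raises the test loss by a constant, which cooling removes.

**Contributions.**

- For an arbitrary feature law, we find the exact trade-off between linear memory, KL error and predictive variance (Theorem 3.3). Its lower bound holds in finite samples and for any likelihood (Theorem 3.2).
- For full-rank designs, we give a closed-form trade-off at quadratic memory. Where it is attained, both inequalities of Odgers et al. become exact formulas (Theorem 3.5).
- We prove a Cold Posterior Effect for general families (Theorem 4.1), using a result on the first layer of arbitrary networks (Theorem 5.2).

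## 2 Related Work

**Variational Inference.** The closest results concern particular families. Margossian and Saul (2023) study factorised Gaussians in parameter space. Harvey et al. (2026) extend the training-set inequality of Odgers et al. to a low-rank-plus-diagonal parameterisation. Bhatia et al. (2022) study how rank trades accuracy against computation, and Burt et al. (2020) bound the number of inducing variables that a sparse Gaussian process needs. Our lower bounds cover every family of a given size and come with matching constructions.

**Cold Posterior Effect (CPE).** Wenzel et al. (2020) documented the effect, and Odgers et al. explained how MFVI can produce it without misspecification. Coker et al. (2022) prove that wide mean-field networks with odd activations revert to the prior. Huix et al. (2022) and Zhang and Randrianarisoa (2026) study tempering in wide mean-field networks.

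**Information theory.** We use Shannon's source coding theorem and the method of the Shannon lower bound (Shannon, 1959; Berger, 1971). Proposition 3.1 uses the centroid property of Bregman divergences (Banerjee et al., 2005). The functional in Theorem 3.5 is a scale-invariant form of Voiculescu's (1993) free entropy. The familiar coding view of VI (Hinton and van Camp, 1993) counts the bits needed to transmit a *sample* of the weights. We count the bits needed to specify the *distribution*.

## 3 Memory Sets the Predictive Variance

**Problem statement.** Let $y=\theta^\top x+\epsilon$, with $\epsilon\sim N(0,\sigma^2)$, fixed $\sigma>0$, and prior $\pi=N(0,I_P)$. The design $X\in\mathbb R^{N\times P}$ is random. Put $\rho_N=N/(\sigma^2P)$.

**True posterior.** The posterior is $p=N(\mu,\Sigma)$, where $\Sigma^{-1}=H=I+X^\top X/\sigma^2$.

**The variational posterior.** A *family with memory $B$* consists of all translates of at most $e^B$ centred distributions $\nu_c$, called its *shapes*. Each shape has finite KL divergence from $\pi$ and covariance $S_c$. The list of shapes may depend on the law of the data, but not on its realisation.

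The mean is thus free, and everything else that determines the approximation is charged. This includes any training inputs or features retained for that purpose. A family described by $d$ numbers of 32 bits has memory at most $32d\log2$.

Define
$$\Delta(S,H)=\tfrac12\left[\operatorname{Tr}(HS)-\log\det(HS)-P\right].$$
For a distribution $q$ with covariance $S$, write $\hat V(q)=\hat V(S)=N^{-1}\sum_nx_n^\top Sx_n$. The minimiser $q^*$ of $\mathrm{KL}(q\|p)$ over a family has mean $\mu$. For the member with that mean and shape $c$,
$$
\begin{aligned}
\mathrm{KL}(q\|p)&=\mathrm{KL}(\nu_c\|N(0,S_c))+\Delta(S_c,H)\\
&=\mathrm{KL}(\nu_c\|\pi)+\frac{N}{2\sigma^2}\hat V(S_c)-\frac12\log\det H .
\end{aligned}\tag{1}
$$
From now on $c$ denotes the index of the selected shape. The harmonic-mean formula and the main inequality of Odgers et al. hold for optimal families of every size.

**Proposition 3.1 (Optimal families overestimate).** *Suppose $\mathbb E\|X\|_F^2<\infty$, and that a family minimises $\mathbb E\,\mathrm{KL}(q^*\|p)$ at its memory. Then each shape used with positive probability is Gaussian, with $S_c=\mathbb E[\Sigma^{-1}\mid c]^{-1}$, and*
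$$\mathbb E[\hat V(q^*)-\hat V(p)]=\frac{\sigma^2}{N}\,\mathbb E[\operatorname{Tr}\Sigma-\operatorname{Tr}S_c]\ge0 .$$

We now compute the size of this gap. All proofs are in Appendix A.

### 3.1 Inputs with latent structure

Let $z$ be a latent variable on a standard Borel space, and let $\|\cdot\|$ be the norm of $L^2$ under its law. Let $g_1,\dots,g_P$ be i.i.d. copies of a jointly measurable random function $g$, with $\mathbb Eg(z)^2\le1$ and $\mathbb Eg(z)^4\le M$ for every $z$. The inputs are
$$x(z)=P^{-1/2}(g_1(z),\dots,g_P(z)),$$
and $x_n=x(z_n)$ for i.i.d. $z_n$ independent of the features. This covers random subspaces, random embeddings of a manifold, and random basis functions. The predictive variance at fresh in-distribution inputs is
$$V(q)=V(S)=\mathbb E_z\,x(z)^\top Sx(z).$$

For a random variable $U$ jointly distributed with $g$, put $v(U)=\mathbb E\left[\|g-\mathbb E[g\mid U]\|^2\mid U\right]$. Define
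$$D(b)=\inf_{I(g;U)\le b}\mathbb E\,v(U),\qquad D_t(b)=\inf_{I(g;U)\le b}\frac{\mathbb E\log(1+t\,v(U))}{t},$$
and $D_0=D$. The function $D$ is the distortion–rate function of one feature. Since $\mathbb Ev(U)^2\le M$,
$$|D_t(b)-D_{t'}(b)|\le M|t-t'|/2.\tag{2}$$

**Low variance needs either memory or a large divergence from the prior.** The next result makes no assumption on the labels or the likelihood.

**Theorem 3.2.** *Let $q$ be selected by any rule from a family with memory $bP$, and put $\kappa=\mathbb E\,\mathrm{KL}(\nu_c\|\pi)/P$. For all $P$ and all $t>0$,*
$$\mathbb EV(q)+2\kappa/t\ \ge\ D_t(b).$$
*In particular, $\mathbb EV(q)\ge D(b)-2\sqrt{M\kappa}$.*

The variational objective keeps $\kappa$ small when $N\ll P$. If the family contains the prior, comparison with its shape in (1) gives $\kappa\le\rho_N/2$. In logistic regression the loss lies between $0$ and $\log2+|\theta^\top x|$. Any $q$ whose ELBO is at least the prior's therefore has $\kappa\le2N/P$.

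**The distortion–rate function is the exact answer.** Our main result shows that this bound is attained.

**Theorem 3.3 (Linear memory).** *Fix $b>0$ and the law of $g$. Let $N,P\to\infty$ with $\rho_N\to\rho\in[0,\infty)$. Then $\mathbb EV(p)$ and $\mathbb E\hat V(p)$ tend to zero. For families $\mathcal Q$ with memory $bP$:*

1. *The optimal error satisfies*
$$\inf_{\mathcal Q}\ \frac{2\sigma^2}{N}\,\mathbb E\,\mathrm{KL}(q^*\|p)\ \longrightarrow\ D_\rho(b).$$
2. *Along any sequence of families attaining this limit, $\mathbb E\hat V(q^*)$ converges to the derivative of $t\mapsto tD_t(b)$ at $\rho$, whenever it exists. At $\rho=0$ the limit is $D(b)$.*
3. *If $\rho=0$, then*
$$\inf_{\mathcal Q\ni\pi}\mathbb EV(q^*)\ \longrightarrow\ D(b).$$

The limits are attained by Gaussian families that vector-quantise the features and remove the variance along the span of the quantised inputs. Mixtures and flows therefore gain nothing at leading order.

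**Exact real parameters help by at most a logarithmic factor in memory.**

**Proposition 3.4.** *Consider a possibly infinite family whose covariance entries are rational functions of $d$ real parameters. Suppose the numerators and a common denominator have degree at most $L$, where $L\ge1$. Then, for an absolute constant $C$,*
$$\mathbb EV(q)\ge D\!\left(Cd\log(2PL)/P\right)-2\sqrt{M\kappa}-1/P.$$

This includes diagonal, banded, low-rank-plus-diagonal and Kronecker covariances or precisions, and finite Gaussian mixtures.

### 3.2 Inputs of full rank

Now suppose that the law of $H$ is invariant under orthogonal conjugation. Suppose also that its empirical spectral law $F_P$ satisfies $\mathbb EW_1(F_P,F)\to0$, where $F$ has compact support and a bounded density. Define
$$\chi(F)=\frac12\iint\log\frac{|x-y|}{\sqrt{xy}}\,dF(x)\,dF(y).$$
For $k>1$, put
$$\delta_k=\tfrac12\left[1+(k-1)\log(1-1/k)\right],\qquad \chi_k=\tfrac14\left[k+(k^2-1)\log(1-1/k)-\log k\right],$$
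and $\beta_k=\chi(F)-\chi_k$.

Let $\mathrm{MP}_k$ be the Marchenko–Pastur law with mean $1$ and variance $1/k$. Call $k$ *admissible* if $F=G\boxtimes\mathrm{MP}_k$ for some law $G$ compactly supported in $(0,\infty)$. This means that $F$ is the limiting spectrum of a sample covariance of $kP$ Gaussian vectors with population spectrum $G$.

**Theorem 3.5 (Quadratic memory).** *Let $P\to\infty$, and put $m=\int x^{-1}dF=\lim\mathbb E\operatorname{Tr}\Sigma/P$.*

1. *For every $k>1$, all families with memory $(\beta+o(1))P^2$ satisfy*
$$\liminf\ \mathbb E\,\mathrm{KL}(q^*\|p)/P\ \ge\ \delta_k+(\beta_k-\beta)/k .$$
2. *If $k$ is admissible, there are families with memory $(\beta_k+o(1))P^2$ for which $\mathbb E\,\mathrm{KL}(q^*\|p)/P\to\delta_k$.*
3. *Every sequence of families with the two properties in part 2 satisfies*
$$\frac{\mathbb E\operatorname{Tr}S_c}{\mathbb E\operatorname{Tr}\Sigma}\to1-\frac1k,\qquad \rho_N\,\mathbb E[\hat V(q^*)-\hat V(p)]\to\frac mk .$$
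4. *If the $x_n$ are i.i.d. $N(0,I/P)$ and $N/P\to\omega\in(1,\infty)$, every sufficiently large $k$ is admissible.*

The memory thus fixes one number $k$, which gives the KL error, the underestimation at isotropic test points, and the overestimation on the training inputs. All three decay in proportion to $e^{-4\beta}$ as $\beta\to\infty$.

## 4 Cooling Compensates for Missing Memory

Return to Section 3.1, and generate the labels with $\theta^\star\sim\pi$. Let $q_T$ be the law of $\mu+\sqrt T(\theta-\mu)$ for $\theta\sim q^*$. It minimises the KL divergence to the cold posterior $N(\mu,T\Sigma)$ over the correspondingly dilated family. For mean field, this is the $T$-MFVI posterior of Odgers et al.

The excess test log-loss is
$$\mathcal R(T)=\mathbb E\,\mathrm{KL}\big(N(\theta^{\star\top}x(z),\sigma^2)\,\big\|\,q_T(y\mid z)\big).$$

**Theorem 4.1.** *Let $N\to\infty$ and $N/P\to0$. Take any families with memory $bP$ that contain the prior. For every fixed $T>0$,*
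$$\liminf\mathcal R(T)\ \ge\ D(b)^2\left(1-\Big(1+\frac{T}{2\sigma^2}\Big)^{-1/2}\right)^2 .$$
*In contrast, $\inf_{0<T<1}\mathcal R(T)\to0$, and the excess loss of the exact posterior tends to zero.*

If $D(b)>0$, every fixed temperature is therefore eventually beaten by a colder one, although the model is correct and the optimisation is exact.

## 5 Examples

### 5.1 Low-rank linear regression

Give the rank-one example of Odgers et al. unknown signs: take $z$ uniform on $\{-1,1\}$ and $g(z)=\pm z$ with equal probability. Then $D(b)=0$ exactly when $b\ge\log2$. Removing their pathology takes exactly one bit per weight.

The example in the introduction has $g(z)=w^\top z$, with $w\sim N(0,I_r)$ and $z$ uniform on the unit sphere. Its formula follows from (3) below, with $r$ eigenvalues equal to $1/r$.

### 5.2 Basis function regression

Let $g$ be a centred Gaussian process with positive kernel eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. The classical reverse water-filling formula (Berger, 1971) is
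$$D(b)=\min\Big\{\sum_jd_j:\ 0<d_j\le\gamma_j,\ \ \tfrac12\sum_j\log(\gamma_j/d_j)\le b\Big\}.\tag{3}$$

**Proposition 5.1.** *For Gaussian features, $D_t(b)=t^{-1}\log(1+tD(b))$. The limit in Theorem 3.3(2) is therefore $D(b)/(1+\rho D(b))$. Moreover, for all $N$ and $P$, a family with memory $bP$ that contains the prior satisfies*
$$\mathbb EV(q^*)\ge e^{-2-\rho_N}\sum_{j>2b}\gamma_j .$$

For a kernel of infinite rank, $D(b)>0$ at every finite $b$. Every family of linear memory that contains the prior then has a CPE.

### 5.3 Bayesian neural networks

Consider any model in which the input enters through $Wx$. Here $W\in\mathbb R^{h\times P}$ has a standard Gaussian prior, and the remaining parameters $\eta$ have any independent prior. Write $\pi$ for the joint prior. A family again consists of the translates of at most $e^{bP}$ shapes. Let $q^\circ$ be $q$ with the mean of $W$ removed, so that $\mathrm{KL}(q^\circ\|\pi)\le\mathrm{KL}(q\|\pi)$.

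**Theorem 5.2.** *Take the inputs of Section 3.1, and suppose the selected $q$ has $\mathbb E\,\mathrm{KL}(q^\circ\|\pi)\le\kappa hP$ with $\kappa>0$. A draw $(W,\eta)\sim q$ can be realised so that*
$$Wx(z)=u(z)+\xi(z)+r(z).$$
*Given the features, the data and $q$, the $h$ coordinates of $\xi$ are i.i.d. centred Gaussian processes, independent of $(u,\eta)$. Their variance satisfies $s^2(z)\le|x(z)|^2$. With expectations that include a fresh $z$,*
$$\mathbb Es^2(z)\ge D(b)-(1+M/2)\kappa^{1/4},\qquad \mathbb E|r(z)|^2/h\le2\kappa^{1/4}.$$

Suppose the loss is nonnegative with bounded prior expectation, and $q$ has an ELBO at least that of the prior. Then $\kappa=O(N/(hP))$. An overparameterised first layer thus carries noise that is independent of all later weights, whatever correlations the family allows.

## 6 Conclusion

The overestimation found by Odgers et al. is a consequence of limited memory under the variational objective, and its size obeys exact laws. Methods that keep the training data and recompute from it, such as that of Fadel et al. (2025), have far more than linear memory in our sense. Our results suggest that this is essential to their avoiding the effect.

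Two questions remain open. Theorem 3.5 gives only a lower bound at inadmissible $k$, and it excludes spectra with atoms. Theorem 5.2 concerns first-layer pre-activations and does not bound the output variance, since later layers may attenuate the noise.

## A Proofs of results

Write $S\wedge a$ for $S$ with its eigenvalues capped at $a$, and $\|\cdot\|_1$ for the trace norm. If $H\succeq\ell I$, splitting $H=(H-\ell I)+\ell I$ shows that
$$\Delta(S\wedge\ell^{-1},H)\le\Delta(S,H).\tag{4}$$
If $S\preceq I/\ell$, and $H,H'\succeq\ell I$ commute, then
$$|\Delta(S,H)-\Delta(S,H')|\le\|H-H'\|_1/\ell.\tag{5}$$
We also use $\mathrm{KL}(\nu_c\|\pi)\ge\Delta(S_c,I)$, which holds because the Gaussian maximises entropy at fixed covariance.

### A.1 Optimal families

*Proof of Proposition 3.1.* Hold the assignment $c$ fixed. By (1), the conditional expected divergence is uniquely minimised by the shape $N(0,\mathbb E[H\mid c]^{-1})$. Reassigning can only lower the divergence further, so an optimal family must use these shapes.

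It follows that $\mathbb E\operatorname{Tr}(HS_c)=P=\operatorname{Tr}(H\Sigma)$. The identity $\hat V(S)=\frac{\sigma^2}N[\operatorname{Tr}(HS)-\operatorname{Tr}S]$ gives the equality. Operator convexity of inversion gives $S_c\preceq\mathbb E[\Sigma\mid c]$, and hence the sign. ∎

### A.2 The lower bound at linear memory

Let $\Phi$ be the Gram matrix of $g_1,\dots,g_P$ in $L^2$, so that $V(S)=\operatorname{Tr}(\Phi S)/P$. Put $\Phi_c=\mathbb E[\Phi\mid c]$.

**Lemma A.1.** *If $c$ is any random variable with at most $e^{bP}$ values, then*
$$\mathbb E\log\det(I+t\Phi_c)\ge Pt\,D_t(b).$$

*Proof.* Condition on $c$. The matrix $I+t\Phi_c$ is the Gram matrix of the vectors $(e_i,\sqrt t\,g_i)$. Here $e_i$ is a coordinate vector, and the second component has inner product $\mathbb E[\langle\cdot,\cdot\rangle\mid c]$.

Its determinant is the product of the squared distances of each vector from the span of its predecessors. The $i$-th factor is at least
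$$1+t\min_{a}\mathbb E\Big[\big\|g_i-\textstyle\sum_{j<i}a_jg_j\big\|^2\,\Big|\,c\Big]\ \ge\ 1+t\,\mathbb E[v_i\mid c],$$
where $v_i$ is the conditional variance of $g_i$ given $U_i=(c,g_1,\dots,g_{i-1})$. By Jensen's inequality,
$$\mathbb E\log\det(I+t\Phi_c)\ge\sum_i\mathbb E\log(1+tv_i).$$

Independence of the features and the chain rule give
$$\sum_iI(g_i;U_i)=I(g_1,\dots,g_P;c)\le bP.$$
Take an independent uniform index $J$, and set $g=g_J$ and $U=(J,U_J)$. Then $I(g;U)\le b$ and $v(U)=v_J$. The definition of $D_t$ completes the proof. ∎

*Proof of Theorem 3.2.* Since $\Delta(S_c,I+t\Phi_c)\ge0$,
$$t\operatorname{Tr}(\Phi_cS_c)+2\Delta(S_c,I)\ge\log\det(I+t\Phi_c).$$
Take expectations, apply Lemma A.1, and divide by $tP$. For the last claim, use (2) and optimise over $t$. ∎

*Proof of Proposition 3.4.* The entries of $(I+S)^{-1}$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $PL$ in the parameters. Label each member by the cell containing these entries in a grid of mesh $1/(4P^2)$.

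The label is determined by the signs of $O(P^4)$ polynomials of degree at most $PL$. Now $n$ polynomials of degree at most $L'$ in $d$ variables have at most $(C'nL')^d$ sign patterns (Warren, 1968; Pollack and Roy, 1993). There are therefore at most $(2PL)^{Cd}$ labels.

We have $S\wedge1=\psi((I+S)^{-1})$ for the $4$-Lipschitz function $\psi(u)=\min(1/u-1,1)$. A Lipschitz function of symmetric matrices has the same Lipschitz constant in Frobenius norm. Hence members with the same label satisfy $\|S\wedge1-S'\wedge1\|_F\le1/P$.

In each cell, choose $S_c$ with $\Delta(S_c\wedge1,I)$ within $\varepsilon$ of its infimum over the cell. Every $S$ in the cell then satisfies
$$V(S)\ge V(S_c\wedge1)-V(I)/P,\qquad \Delta(S,I)\ge\Delta(S_c\wedge1,I)-\varepsilon.$$
Apply Theorem 3.2 to the shapes $N(0,S_c\wedge1)$, use $\mathbb EV(I)\le1$, and let $\varepsilon\to0$. ∎

### A.3 The exact law at linear memory

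Let $\Omega=\Phi/P$ and $\hat\Omega=X^\top X/N$.

**Lemma A.2.** *Uniformly in $P$, the quantities $\mathbb E\|\Omega-\hat\Omega\|_1$, $N^{-1}\mathbb E\log\det H$, $\mathbb E\hat V(p)$ and $\mathbb EV(p)$ tend to zero as $N\to\infty$.*

*Proof.* Let $\phi(z)\in\mathbb R^J$ list the first $J$ elements of an orthonormal basis of $L^2$. Projecting each feature onto their span gives $x'(z)=A\phi(z)$. Here $\mathbb E\|A\|_F^2\le1$, and $\tau_J=\mathbb E|x-x'|^2$ does not depend on $P$ and tends to zero as the basis is exhausted.

Use $\|xx^\top-x'x'^\top\|_1\le|x-x'|(|x|+|x'|)$ and the independence of $A$ from the $z_n$. This gives
$$\mathbb E\|\Omega-\hat\Omega\|_1\le4\sqrt{\tau_J}+\mathbb E\Big\|\frac1N\sum_n\phi(z_n)\phi(z_n)^\top-I\Big\|_{\rm op}.$$
The last term tends to zero by the $L^1$ law of large numbers.

The eigenvalues of $\hat\Omega$ beyond the $J$-th sum to at most $N^{-1}\sum_n|x_n-x_n'|^2$. Hence
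$$\mathbb E\log\det H\le J\log(1+N/\sigma^2)+N\tau_J/\sigma^2.$$
Let $N$ grow, and then $J$. Finally, $\hat V(p)=\frac{\sigma^2}N\operatorname{Tr}(I-H^{-1})\le\frac{\sigma^2}N\log\det H$, and $V(p)\le\hat V(p)+\|\Omega-\hat\Omega\|_1$. ∎

*Proof of Theorem 3.3.* Put $\mathcal J=\mathbb E\hat V(q^*)+2\kappa/\rho_N$. By (1) and Lemma A.2,
$$\frac{2\sigma^2}N\mathbb E\,\mathrm{KL}(q^*\|p)=\mathcal J-o(1),$$
uniformly over families.

**Lower bound.** We have $\hat V(S)\ge V(S\wedge1)-\|\Omega-\hat\Omega\|_1$. Apply Theorem 3.2 to the shapes $N(0,S_c\wedge1)$ and use (4). Uniformly over families and $t>0$,
$$\mathbb E\hat V(q^*)+2\kappa/t\ge D_t(b)-o(1).\tag{6}$$
Taking $t=\rho_N$ and using (2) gives $\liminf\mathcal J\ge D_\rho(b)$.

**Construction.** We use the source coding theorem in the following form (Gallager, 1968, §9.6; Berger, 1971, Ch. 7). Consider an i.i.d. source and a nonnegative distortion $d$ for which some fixed reproduction has finite mean distortion. If $I(g;\hat g)<b'$ and $\varepsilon>0$, then for some block length $l$ there is a code with at most $e^{lb'}$ words and mean per-letter distortion at most $\mathbb Ed(g,\hat g)+\varepsilon$.

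Take reproductions $(a,s)\in L^2\times(0,1]$, with
$$d(g,(a,s))=s\|g-a\|^2+(s-1-\log s)/\rho.$$
When $\rho=0$, restrict to $s=1$ and omit the second term. The reproduction $(0,1)$ has mean distortion at most one. Given $U$, the choices $a=\mathbb E[g\mid U]$ and $s=1/(1+\rho v(U))$ have conditional mean distortion $\rho^{-1}\log(1+\rho v(U))$, read as $v(U)$ when $\rho=0$.

Fix $\varepsilon\in(0,1)$. Choose $U$ within $\varepsilon$ of the infimum defining $D_\rho(b)$, and erase it with probability $\varepsilon$. This brings the information below some $b'<b$ and adds at most $\varepsilon$ to the distortion. We obtain a fixed finite code with rate at most $b'$ and distortion at most $D_\rho(b)+3\varepsilon$.

Apply this code to consecutive blocks of features, using $(0,1)$ for leftover coordinates. This produces one of at most $e^{b'P}$ words $(a_i,s_i)_{i\le P}$. All the $a_i$ lie in a fixed space whose dimension $r$ does not depend on $N$ or $P$.

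For each word, put $\Lambda=\operatorname{diag}(s_i)$ and $a(z)=P^{-1/2}(a_i(z))_i$. Let $\Pi$ project onto the span of the vectors $\Lambda^{1/2}a(z)$, which has dimension at most $r$. Define
$$S=\Lambda^{1/2}(I-\Pi+\varepsilon\Pi)\Lambda^{1/2}\preceq I.$$
Since $(I-\Pi)\Lambda^{1/2}a(z)=0$,
$$V(S)\le\frac1P\sum_is_i\|g_i-a_i\|^2+\varepsilon V(I).$$
Also,
$$2\Delta(S,I)\le\sum_i(s_i-1-\log s_i)+r\log(1/\varepsilon).$$

The shapes $N(0,S)$ and $\pi$ form a family with memory at most $bP$ for large $P$. The encoded $S$ depends only on the features, so $\mathbb E\hat V(S)=\mathbb EV(S)$. The minimiser $q^*$ does at least as well in (1). Since $\rho_NP\to\infty$ and the $s_i$ take finitely many values,
$$\limsup\mathcal J\le D_\rho(b)+4\varepsilon.$$
This proves part 1.

**Part 2.** If $\mathcal J\to D_\rho(b)$, then $\mathbb E\hat V(q^*)$ is bounded and $2\kappa=\rho(D_\rho(b)-\mathbb E\hat V(q^*))+o(1)$. For fixed $t>0$, (6) becomes
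$$(t-\rho)\,\mathbb E\hat V(q^*)\ge tD_t(b)-\rho D_\rho(b)-o(1).$$
If $\rho>0$, let $t\to\rho$ from both sides. If $\rho=0$, let $t\downarrow0$ and use $\mathbb E\hat V(q^*)\le\mathcal J$.

**Part 3.** Theorem 3.2 with $\kappa\le\rho_N/2$ gives the lower bound. In the constructed family all covariances are at most $I$, so $\mathbb EV(q^*)\le\mathcal J+\mathbb E\|\Omega-\hat\Omega\|_1$. This gives the upper bound. ∎

### A.4 The exact law at quadratic memory

Let $\mathrm{vol}$ be a multiple of the measure $(\det H)^{-(P+1)/2}dH$ on positive definite matrices. It is invariant under $H\mapsto AHA^\top$ for invertible $A$. By Weyl's integration formula, we can normalise it to be the image of $\mathcal V(\lambda)\,d\lambda\,dO$ under $(\lambda,O)\mapsto O\operatorname{diag}(\lambda)O^\top$. Here $dO$ is Haar probability and
$$\mathcal V(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{-(P+1)/2}.$$

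Let $K=\lceil kP\rceil$. By invariance, $Z=\int e^{-K\Delta(S,H)}\,d\mathrm{vol}(H)$ does not depend on $S$. The Laguerre–Selberg integral (Forrester, 2010, §4.7) gives
$$Z=e^{KP/2}(K/2)^{-KP/2}\prod_{j=1}^P\frac{\Gamma(\frac{K-P+j}2)\,\Gamma(1+\frac j2)}{\Gamma(3/2)}.$$
By Stirling's formula,
$$P^{-2}\log Z\to\tfrac14\left[(k^2-2k)\log k-(k-1)^2\log(k-1)-k\right]=\chi_k-k\delta_k.\tag{7}$$

*Proof of Theorem 3.5(1).* By (1), it suffices to bound $\mathbb E\min_c\Delta(S_c,H)$ from below. For use in part 3, we assume only that $H\succeq I/2$. By (4), we may assume $S_c\preceq2I$.

Write $H=O\Lambda O^\top$, with $O$ Haar and independent of the sorted spectrum $\Lambda$. Let $\Lambda'$ be an independent, sorted i.i.d. sample from $F$, and put $H'=O\Lambda'O^\top$. Then $\mathbb E\|H-H'\|_1=o(P)$. By (5), we may replace $H$ by $H'$.

If $f$ is the density of $F$, then $H'$ has vol-density $\varphi=\prod_if(\lambda_i)/\mathcal V(\lambda)$. Since $f$ is bounded,
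$$-\mathbb E\log\varphi(H')\ge P^2\chi(F)-O(P).$$
Apply Gibbs' inequality to $\varphi$ and the uniform mixture of the densities $e^{-K\Delta(S_c,\cdot)}/Z$. For a family with memory $B$, this gives
$$-\mathbb E\log\varphi(H')\le B+\log Z+K\,\mathbb E\min_c\Delta(S_c,H').$$
Combine these two bounds with (7) and divide by $KP$. ∎

*Proof of part 2.* Let $A$ be a diagonal matrix of quantiles of $G$. Put $H'=A^{1/2}YY^\top A^{1/2}/K$, where $Y\in\mathbb R^{P\times K}$ is standard Gaussian. This Wishart matrix has vol-density $e^{-K\Delta(A^{-1},\cdot)}/Z$.

We use the Marchenko–Pastur and Bai–Yin theorems (Bai and Silverstein, 2010). The spectral law of $H'$ converges to $F$, that of $YY^\top/K$ converges to $\mathrm{MP}_k$, and the extreme eigenvalues of $YY^\top/K$ converge to $(1\pm k^{-1/2})^2$. In particular,
$$\Delta(A^{-1},H')/P=\Delta(I,YY^\top/K)/P\to-\tfrac12\int\log x\,d\mathrm{MP}_k=\delta_k.$$

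Fix $\ell\in(0,1)$ small enough that $A\succeq\ell I$ and the spectrum of $H'$ lies in $[\ell,1/\ell]$ with probability tending to one. Let $\mathcal G$ be the set of matrices whose spectrum lies in this interval, whose spectral law is within $\varepsilon$ of $F$ in $W_1$, and for which $|\Delta(A^{-1},\cdot)/P-\delta_k|\le\varepsilon$. Since $\Pr(H'\in\mathcal G)\to1$, for large $P$ we have
$$\mathrm{vol}(\mathcal G)\ge\tfrac12Ze^{KP(\delta_k-\varepsilon)}=\exp\{P^2(\chi_k-k\varepsilon+o(1))\}.$$

On $\mathcal G$, we have $\log\mathcal V\le P^2(\chi(F)+\varepsilon'+o(1))$, where $\varepsilon'\to0$ as $\varepsilon\to0$. To see this, bound $\log|x-y|$ by the Lipschitz function $\log\max(|x-y|,\sqrt\varepsilon)$ and use $W_1$-closeness to $F$.

The cube $[\ell,1/\ell]^P$ has Lebesgue measure $e^{O(P)}$. Weyl's formula therefore yields a spectrum $\Lambda^\circ$ with
$$\Pr_O(O\Lambda^\circ O^\top\in\mathcal G)\ge\exp\{-P^2(\beta_k+k\varepsilon+\varepsilon'+o(1))\}.$$

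Put $\beta=\beta_k+(k+1)\varepsilon+\varepsilon'$. Take Gaussian shapes whose covariances are $\lfloor e^{\beta P^2}\rfloor$ independent Haar rotations of $A^{-1}$. For each $O$, with probability tending to one uniformly in $O$, one of them satisfies
$$\Delta(S_c,O\Lambda^\circ O^\top)\le(\delta_k+\varepsilon)P.$$
On the complementary event the left side is still $O(P)$.

By (5), replacing $\Lambda^\circ$ by the spectrum of $H$ costs at most $(\varepsilon+o(1))P/\ell$ in expectation. Fix a realisation of the shapes that is no worse than average, and let $\varepsilon\to0$ slowly. Together with part 1, this proves the claim. ∎

*Proof of part 3.* For $|t|<1/2$, put $L_t=\int\log(1+t/x)\,dF$. Replacing $H$ by $H+tI$ lowers $\chi$ by $L_t/2$. Also,
$$\Delta(S_c,H+tI)=\Delta(S_c,H)+\tfrac t2\operatorname{Tr}S_c-\tfrac12\log\det(I+t\Sigma).$$
Apply the bound proved in part 1 to $H+tI$, with the same list of covariances. Since $\mathbb E\Delta(S_c,H)\le(\delta_k+o(1))P$,
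$$\liminf\ t\,\mathbb E\operatorname{Tr}S_c/P\ \ge\ (1-1/k)L_t.$$
Letting $t\to0$ from both sides gives $\mathbb E\operatorname{Tr}S_c/P\to(1-1/k)m$.

Replacing $H$ by $(1+t)H$ leaves $\chi$ unchanged. The same argument gives $\liminf t\,\mathbb E\operatorname{Tr}(HS_c)/P\ge\log(1+t)$, so $\mathbb E\operatorname{Tr}(HS_c)/P\to1$. To finish, use
$$\rho_N[\hat V(q^*)-\hat V(p)]=\frac{\operatorname{Tr}(HS_c)-P+\operatorname{Tr}\Sigma-\operatorname{Tr}S_c}{P}.\qquad∎$$

*Proof of part 4.* Put $\tau=\sigma^{-2}$ and $\rho=\omega\tau$. Then $F$ is the law of $1+\rho\zeta$ with $\zeta\sim\mathrm{MP}_\omega$. The inverse of its Cauchy transform is
$$x(u)=\frac{1+w(u)}u,\qquad w(u)=u+\frac{\rho u}{1-\tau u}.$$
Write $M_F(x)=\int\frac{\lambda}{x-\lambda}dF(\lambda)$, so that $M_F(x(u))=w(u)$ for small $u$. The Marchenko–Pastur equation says that $F=G\boxtimes\mathrm{MP}_k$ exactly when
$$M_F(x)=M_G\big(x/(1+M_F(x)/k)\big)\quad\text{for large }x.$$
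We therefore need a law $G$ with $M_G(y(u))=w(u)$ for small $u$, where
$$y(u)=\frac{k(1+w(u))}{u\,(k+w(u))}.$$

The function $w$ increases from $-\infty$ to $\infty$ on each side of $1/\tau$. It equals $-k$ at points $u_1<0$ and $u_2>1/\tau$. So $y$ is a rational map of degree three with poles $u_1,0,u_2$. Its limits are as follows.

| Interval | Left end | Right end |
|---|---|---|
| $(-\infty,u_1)$ | $0^-$ | $-\infty$ |
| $(u_1,0)$ | $+\infty$ | $-\infty$ |
| $(0,u_2)$ | $+\infty$ | $+\infty$ |
| $(u_2,\infty)$ | $-\infty$ | $0^+$ |

Each of the last two intervals contains a critical point. As $k\to\infty$, we have $u_1\to-\infty$ and $y'\to x'$ pointwise on $(-\infty,0)$. Moreover $x'(u)\sim(\omega-1)/u^2>0$ as $u\to-\infty$. For large $k$, therefore, $y$ increases somewhere in $(u_1,0)$, which gives two more critical points. A map of degree three has only four, so all critical values of $y$ are real.

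Hence the inverse branch with $u(y)\sim1/y$ at infinity extends analytically to the upper half-plane. It is never real or infinite there, so $\operatorname{Im}u<0$. Since $w$ preserves the lower half-plane, $\mathcal M(y)=w(u(y))$ has negative imaginary part. It is analytic at infinity, with $\mathcal M(y)\sim(1+\rho)/y$. By Nevanlinna's representation, $\mathcal M$ is the Cauchy transform of a finite positive measure $\mathfrak m$ with compact support.

Every real $y\le0$ has exactly one preimage in each of $[-\infty,u_1)$, $(u_1,0)$ and $(u_2,\infty)$, and each is simple. Our branch is the middle one, by continuity from $y=-\infty$. Thus $\mathcal M$ is real and analytic across $(-\infty,0]$, and $\mathfrak m$ is supported in $(0,\infty)$. At $y=0$ we have $w=-1$, so $\int\lambda^{-1}d\mathfrak m=1$. The law $dG=\lambda^{-1}d\mathfrak m$ has $M_G=\mathcal M$, as required. ∎

### A.5 Gaussian features

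*Proof of Proposition 5.1.* Jensen's inequality gives $tD_t(b)\le\log(1+tD(b))$.

Conversely, suppose $I(g;U)\le b$. Let $v_j$ be the conditional variance of the $j$-th Karhunen–Loève coefficient of $g$, and put $d_j=\exp\mathbb E\log v_j\le\gamma_j$. The coefficients are independent, and the Gaussian maximises entropy at fixed variance. Hence $b\ge\frac12\sum_j\log(\gamma_j/d_j)$, and (3) gives $\sum_jd_j\ge D(b)$.

The function $(a_j)\mapsto\log(1+t\sum_je^{a_j})$ is convex. Applying Jensen's inequality to finite sums and passing to the limit gives
$$\mathbb E\log(1+tv(U))\ge\log\Big(1+t\sum_jd_j\Big)\ge\log(1+tD(b)).$$

For the last claim, take $t=1/\mathbb EV(q^*)$ in Theorem 3.2. This gives $\mathbb EV(q^*)\ge e^{-1-2\kappa}D(b)$, where $2\kappa\le\rho_N$. In (3), at most $2b$ indices can have $d_j<\gamma_j/e$. Thus $D(b)\ge e^{-1}\sum_{j>2b}\gamma_j$. ∎

### A.6 Noise in the first layer

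*Proof of Theorem 5.2.* Put $L=\kappa^{-3/4}$ and $t=\kappa^{1/4}$. Let $\Pi$ project onto the eigenvectors of $\Phi_c$ with eigenvalue above $L$, and put $\Pi^\perp=I-\Pi$. These projections depend only on $c$. Write $W=\bar W+\tilde W$, where $\bar W$ is the mean under $q$.

Condition on $(\tilde W\Pi,\eta)$. Optimally couple $\tilde W\Pi^\perp$ to a matrix $\Xi$ whose rows are i.i.d. $N(0,\Pi^\perp)$. Since its conditional law is fixed, $\Xi$ is independent of $(\tilde W\Pi,\eta)$. We construct this coupling once for each shape and sample it with fresh randomness. Given $c$, the error $R=\tilde W\Pi^\perp-\Xi$ is then independent of the features.

Talagrand's (1996) inequality states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ for a standard Gaussian $\gamma$. With the chain rule for KL divergence, it gives $\mathbb E\|R\|_F^2\le2\kappa hP$.

Set $u=(\bar W+\tilde W\Pi)x$, $\xi=\Xi x$ and $r=Rx$. Since $R=R\Pi^\perp$,
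$$\mathbb E|r(z)|^2=\frac{\mathbb E\operatorname{Tr}(R\Phi_cR^\top)}P\le2L\kappa h=2\kappa^{1/4}h.$$

The variance of each coordinate of $\xi(z)$ is $s^2(z)=|\Pi^\perp x(z)|^2$, so $\mathbb Es^2(z)=\mathbb E\operatorname{Tr}(\Pi^\perp\Phi_c)/P$. For eigenvalues $\lambda\le L$ of $\Phi_c$, use $\log(1+t\lambda)\le t\lambda$. For $\lambda>L$, use $\log(1+t\lambda)\le\sqrt{t\lambda}\le\lambda\sqrt{t/L}$. Since $\mathbb E\operatorname{Tr}\Phi_c\le P$, Lemma A.1 and (2) give
$$\mathbb Es^2(z)\ge D(b)-Mt/2-(tL)^{-1/2}=D(b)-(1+M/2)\kappa^{1/4}.\qquad∎$$

### A.7 Cold posteriors

*Proof of Theorem 4.1.* Convexity of KL divergence and correct specification give
$$\mathcal R(T)\le\frac{\mathbb EV(p)+T\,\mathbb EV(q^*)}{2\sigma^2}.$$
The quantity $\mathbb EV(q^*)$ is finite, so $\inf_{0<T<1}\mathcal R(T)\le\mathbb EV(p)/(2\sigma^2)\to0$. The same argument bounds the exact posterior's excess loss by $\mathbb EV(p)/\sigma^2$.

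For the lower bound, apply Theorem 5.2 with $h=1$ and $\kappa=\rho_N/2\to0$. Condition on the features, the data, $\theta^\star$ and $z$. A predictive draw has the form
$$y=u_T+\sqrt T\,\xi+\sqrt T\,r+\epsilon,$$
where $\sqrt T\xi+\epsilon\sim N(0,Ts^2+\sigma^2)$ is independent of $u_T$.

The test function $\exp(-(y-\theta^{\star\top}x)^2/(2\sigma^2))$ takes values in $[0,1]$ and is $1/\sigma$-Lipschitz. Its mean under the true law is $2^{-1/2}$. Its mean under the predictive law is at most $\sigma(2\sigma^2+Ts^2)^{-1/2}+\sqrt T\,\mathbb E|r|/\sigma$. The expected total variation distance between the two laws is therefore at least
$$\mathbb E\,a(s^2)-o(1),\qquad a(v)=2^{-1/2}\left(1-\Big(1+\frac{Tv}{2\sigma^2}\Big)^{-1/2}\right).$$

The function $a$ is increasing and concave with $a(0)=0$, so $a(v)\ge a(1)\min(v,1)$. Also,
$$\mathbb E\min(s^2,1)\ge\mathbb Es^2-\mathbb E(|x|^2-1)_+\ge\mathbb Es^2-\sqrt{M/P}\ge D(b)-o(1).$$
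Pinsker's and Jensen's inequalities now give $\liminf\mathcal R(T)\ge2a(1)^2D(b)^2$, which is the stated bound. ∎
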